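# When Does Unmixing Help In-context Prediction? A $K^{1/3}$ Threshold for Mixtures of Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the examples in a prompt come from a mixture of $K$ linear regressions in $\mathbb R^d$, the best prediction of a new response depends only on the mean of the regression vectors. A transformer can estimate this mean by running EM and averaging the fitted components, or by one linear attention layer that ignores the mixture. We ask when the first method is better. For every mixture with comparable weights and comparable pairwise distances, we show that the optimal excess risk on a long prompt of length $n$ is $\frac dn\min\{1+\eta^2,\,1+K/\eta\}$ times the noise variance, up to a factor $K^{o(1)}$. Here $\eta\le\sqrt d$ is the signal-to-noise ratio (SNR). Unmixing therefore starts to help at $\eta\approx K^{1/3}$, long before examples can be clustered, and the optimal risk is not monotone in the SNR. For orthogonal components we find the exact transition: the optimal risk is a fraction $1/(1+(\eta/\eta_c)^3)+o(1)$ of the least squares risk, where $\eta_c=(24\pi K^2/\log K)^{1/6}$. Below $\eta_c$, one linear attention layer is optimal among all predictors. Above it, linear attention of any depth is suboptimal, while locally initialized gradient EM is optimal.

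## 1 Introduction

We study in-context prediction in the mixture of regressions (MoR) model. Each example $(x_i,y_i)$ in the prompt follows one of $K$ linear models $\beta_1,\dots,\beta_K$, chosen independently with probabilities $\pi_1,\dots,\pi_K$. The query draws its own component. Its best prediction is therefore $x_{n+1}^\top m$, where $m=\sum_k\pi_k\beta_k$.

Jin, Balasubramanian and Lai (2024) study two kinds of transformer for this task. The first runs the Expectation-Maximization (EM) algorithm, with several gradient steps in each M-step, and predicts with $\sum_k\hat\pi_k\hat\beta_k$. Its guarantee requires an SNR of order at least $K\log K$. The second is a single linear self-attention layer, which predicts with a preconditioned version of $\frac1n\sum_iy_ix_i$. That average is already unbiased for $m$, and it makes no use of the mixture structure.

This raises a question that, to our knowledge, has not been asked: **if only the mean of the components is needed, when does it pay to learn the components?**

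One might expect a gain only when examples can be assigned to their components, which takes $\eta\approx K$. The threshold turns out to be much lower. Up to factors $K^{o(1)}$, and for $d\ge\eta^2$, the excess risks in units of $d/n$ are as follows.

| SNR | Optimal predictor | Least squares |
|---|---|---|
| $1\le\eta\le K^{1/3}$ | $\eta^2$ | $\eta^2$ |
| $K^{1/3}\le\eta\le K$ | $K/\eta$ | $\eta^2$ |
| $\eta\ge K$ | $1$ | $\eta^2$ |

Our **contributions** are the following.

- Theorem 3.1 proves this law for all mixtures with comparable weights and distances, with no genericity or linear independence assumption. The lower bound holds for every predictor and every prompt length.
- Theorem 3.2 determines the location, the shape and the constant of the transition for orthogonal components.
- Theorem 4.1 shows that one linear attention layer is optimal below the threshold, and that no linear-attention transformer improves appreciably on least squares at any SNR. Theorem 4.2 shows that gradient EM attains the optimal risk above the threshold, for any number of inner steps.

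### 1.1 Related works

**Transformers and regression:** For prompts generated by one regression vector, Ahn et al. (2023), Mahankali et al. (2023) and Zhang et al. (2024) identify the best one-layer linear attention model. Vladymyrov et al. (2024) show that deep linear attention acts linearly on each token, and we use a form of this observation. Pathak et al. (2023) study mixtures in which a whole prompt shares one component. Advantages of nonlinear attention have been proved for single-location regression (Duranthon et al., 2025) and studied for Gaussian mixtures (Gabet et al., 2026). The closest work is Jin et al. (2024), which gives no lower bound and does not compare the risks of its two predictors.

**EM and parameter recovery:** Balakrishnan et al. (2017) and Kwon et al. (2021) analyze EM for two components. For balanced mixtures of $K$ components, Kwon and Caramanis (2020) prove local convergence when $\eta\gtrsim K\log^2K$ and leave $\eta=o(K)$ open. Chen et al. (2020), Diakonikolas and Kane (2024) and the recent preprint arXiv:2612.50967 give algorithms for learning the parameters or the density. These works address the complexity of learning the whole mixture. Our question requires the exact exponent of $K$ in the risk of one functional.

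**Efficiency:** It is classical that non-Gaussian errors make least squares inefficient (Stone, 1975; Bickel, 1982). Here the error law varies with $x$ and involves about $Kd$ unknown parameters, and the task is to quantify the possible gain. Several ideas in the proofs are borrowed. The link between the speed of EM and missing information is due to Dempster et al. (1977). Testing against nearly orthogonal exponentials goes back to Ingham (1936), and Chen et al. (2020) apply Fourier methods to MoR. Averaging the $L^2$ energy of a projection over directions is the method of Kaufman (1968). The smoothness of typical projections is the theme of Diaconis and Freedman (1984).

## 2 Preliminaries

**Mixture of regression model:** An example is a pair $(x,y)$ with
$$y=x^\top\beta_Z+v,\qquad x\sim\mathcal N(0,\mathrm{Id}_d),\quad v\sim\mathcal N(0,1),\quad \mathbb P(Z=k)=\pi_k>0,$$
where $x,v,Z$ are independent and $K\ge2$. The noise variance is known and scaled to one. The parameter is $\theta=(\pi_k,\beta_k)_{k\le K}$, and $\theta+h$ denotes the mixture in which every $\beta_k$ is translated by $h\in\mathbb R^d$. Put
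$$\eta=\min_{k\ne l}\|\beta_k-\beta_l\|>0,\qquad m=\sum_k\pi_k\beta_k,\qquad S^2=\sum_k\pi_k\|\beta_k-m\|^2 .$$
The vector $m$ is the oracle vector $\beta^{\sf OR}$ of Jin et al. (2024).

**Definition 2.1.** A mixture is *$A$-regular* if $\pi_{\max}\le A\pi_{\min}$ and $\max_{k,l}\|\beta_k-\beta_l\|\le A\eta$. The *orthogonal mixture* has $d\ge K$, $\pi_k=1/K$ and $\beta_k=\sigma e_k$, so that $\eta=\sqrt2\sigma$.

An $A$-regular mixture has $1/(AK)\le\pi_k\le A/K$ and $S\asymp_A\eta$. For $A=2$, such mixtures exist already in dimension $O(\log K)$.

**Transformer architecture:** The input matrix $H$ has columns $(x_i,y_i,\mathbf 0,1,1)$ for $i\le n$ and $(x_{n+1},0,\mathbf 0,1,0)$ for the query. A *linear-attention transformer* is a composition of layers
$$H\mapsto H+\frac1n\sum_jV_jHH^\top W_jH,$$
with any number of heads $j$ and any hidden dimension. Its prediction is the response entry of the last column.

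**Evaluation:** A predictor $f$ is any measurable function of the $n$ examples and $x_{n+1}$. Since $\mathbb E[y\mid x]=x^\top m$, its excess risk is $\mathcal R_n(f,\theta)=\mathbb E(f-x_{n+1}^\top m)^2$.

**Information:** Let $\phi$ be the standard normal density, and write
$$r_k=y-x^\top\beta_k,\qquad p(y\mid x)=\sum_k\pi_k\phi(r_k),\qquad w_k=\frac{\pi_k\phi(r_k)}{p},\qquad \psi=-\frac{\partial_yp}{p}=\mathbb E[v\mid x,y].$$
Perturbations of $\theta$ form the space $\mathcal U$ of vectors $u=(a_k,b_k)_{k\le K}$ with $a_k\in\mathbb R$, $b_k\in\mathbb R^d$ and $\sum_k\pi_ka_k=0$. We give it the norm $\|u\|^2=\sum_k\pi_k(a_k^2+\|b_k\|^2)$ and set $\theta\oplus u=(\pi_k(1+a_k),\beta_k+b_k)_k$. The score in direction $u$ is
$$s_u=\sum_kw_k(a_k+r_kx^\top b_k)=\mathbb E[a_Z+vx^\top b_Z\mid x,y].\tag{1}$$
The Fisher operator $\mathcal F$ is defined by $\langle u,\mathcal Fu\rangle=\mathbb Es_u^2$. Its least eigenvalue $\lambda$ is positive by Lemma A.1. The derivative of $m$ is $Ju=\sum_k\pi_k(a_k(\beta_k-m)+b_k)$. We compare three translation-invariant quantities:
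$$\mathcal V=\operatorname{tr}(J\mathcal F^{-1}J^*),\qquad \mathcal V_0=\frac{d^2}{\mathbb E[\|x\|^2\psi^2]},\qquad \mathcal V_{\rm LS}=d+(d+2)S^2 .$$

The first is the efficiency bound for $m$, so $\mathcal V/n$ is the optimal risk in the local asymptotic minimax sense (van der Vaart, 1998, Chapter 8). The last is the corresponding constant for least squares. The second gives a lower bound at every $n$.

**Proposition 2.1.** *(a) We have $\max\{\mathcal V_0,\,d+S^2\}\le\mathcal V\le\min\{\mathcal V_{\rm LS},\,(d+S^2)/\lambda\}$.*

*(b) For every predictor $f$, every $n\ge1$ and every $\varrho>0$,*
$$\sup_{\|h\|\le\varrho}\mathcal R_n(f,\theta+h)\ge\Big(\frac n{\mathcal V_0}+\frac{10}{\varrho^2}\Big)^{-1}.$$

Part (b) applies even to a predictor that knows the mixture up to translation.

**Notation:** The letters $c,C$ denote positive constants that may change from line to line. We write $\mathbb E_k$ for expectation given $Z=k$, and $a\sim b$ for $a/b\to1$.

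## 3 The threshold for MoR prediction

**Theorem 3.1.** *Fix $A\ge1$ and $\varepsilon>0$. For $K\ge K_0(A,\varepsilon)$, every $A$-regular mixture in every dimension $d$ satisfies*
$$K^{-\varepsilon}\,d\,\min\Big\{1+\eta^2,\ 1+\frac K\eta\Big\}\le\mathcal V_0\le\mathcal V\le C_A\min\Big\{d(1+\eta^2),\ (d+\eta^2)\Big(1+\frac K\eta\Big)\Big\}.$$

When $d\ge\eta^2$, the two sides agree up to a factor $C_AK^\varepsilon$. Since $\mathcal V_{\rm LS}\asymp d(1+\eta^2)$, the theorem has three consequences.

- If $\eta\le K^{1/3}$, no predictor improves on least squares by more than a factor $K^{o(1)}$, in any dimension.
- If $\eta\ge K^{1/3+\varepsilon}$ with $\varepsilon\le2/3$, and $d\ge K^{2/3}$, then $\mathcal V\le C_AK^{-\varepsilon}\mathcal V_{\rm LS}$.
- With the labels $Z_i$ observed, the efficiency bound would be $d+S^2$. Hiding them costs at most a factor $O(K^{2/3})$ at any SNR, and the exponent $2/3$ is attained.

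The gain does not come from clustering. For $\eta\ge1$, an observer who knows $\theta$ guesses $Z$ with probability at most $\mathbb E\int\max_k\pi_k\phi(r_k)\,dy=O(\eta\sqrt{\log K}/K)$. Indeed, the integrand is at most $A/K$, and $|r_1|\le C_A\eta\sqrt{\log K}$ with probability $1-1/K$.

A heuristic explains the exponent. Given $x$, the density of $y$ consists of $K$ bumps of unit width spread over a length of about $\eta$. Its smooth envelope carries information $\eta^{-2}$ about location, and least squares extracts this part. The bumps also leave ripples of relative height $\sqrt{\eta/K}$, which carry information $\eta/K$. The two amounts are equal at $\eta=K^{1/3}$. The proofs show that every regular configuration behaves in this way, and that not knowing the ripple pattern in advance costs little.

For orthogonal components we can be exact. They idealize the normalized Gaussian vectors used in the experiments of Jin et al. (2024).

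**Theorem 3.2.** *Let $\eta_c=(24\pi K^2/\log K)^{1/6}$. For the orthogonal mixture, as $K\to\infty$, uniformly in $d\ge K$ and $\eta>0$,*
$$\frac{\mathcal V}{\mathcal V_{\rm LS}}=\frac1{1+(\eta/\eta_c)^3}+o(1).$$
*The same formula holds with $\mathcal V_0$ in place of $\mathcal V$. Moreover,*
$$\sup_{\eta\le\sqrt d}\mathcal V\sim d\,\Big(\frac{4\pi K^2}{9\log K}\Big)^{1/3},$$
*and this value is reached at $\eta\sim2^{1/3}\eta_c$.*

Thus least squares is efficient, with constant one, exactly when $\eta=o(\eta_c)$. Pulling the components apart first makes prediction harder and then makes it easier. The proofs for this section are in Appendix A.

## 4 Learners on the two sides of the threshold

### 4.1 Linear self-attention

**Theorem 4.1.** *(a) One linear attention layer with one head computes $f_1=x_{n+1}^\top\frac1n\sum_iy_ix_i$, and*
$$n\mathcal R_n(f_1,\theta)=\mathcal V_{\rm LS}+(d+1)\|m\|^2 .$$
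*Suppose that $\theta$ is orthogonal, $K\to\infty$, $\eta=o(\eta_c)$ and $n/d\to\infty$. Then on the set $\{\theta+h:\|h\|^2\le(1+\eta^2)\sqrt{d/n}\}$, the predictor $f_1$ is minimax among all predictors up to a factor $1+o(1)$.*

*(b) Fix any mixture $\theta$. With the infimum taken over all linear-attention transformers, of any depth, width and weights,*
$$\lim_{t\to\infty}\ \liminf_{n\to\infty}\ \inf_f\ \sup_{\|h\|\le t/\sqrt n}\ n\mathcal R_n(f,\theta+h)\ge(d-1)(1+S^2).$$

The bound in (b) equals $(1-O(1/d))\mathcal V_{\rm LS}$. For a regular mixture with $K^{1/3}\le\eta\le K$ and $d\ge\eta^2$, every linear-attention transformer therefore loses a factor of order at least $\eta^3/K$ against the optimum.

### 4.2 Gradient EM

We now consider the double loop that the transformer of Jin et al. (2024) is designed to execute. We analyze the iteration itself and do not rederive its implementation by attention layers.

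At the current parameter, compute the weights $w_{ik}$ of all examples and set $\hat\pi_k=\frac1n\sum_iw_{ik}$. Update $\hat\beta_k$ by $T$ gradient steps of size $1/2$ on $\frac1{2n}\sum_iw_{ik}(y_i-x_i^\top\beta)^2$, starting from its current value. After $t$ rounds on the same prompt, let $\hat m^{(t)}=\sum_k\hat\pi_k\hat\beta_k$.

**Theorem 4.2.** *There are absolute constants $C_0,C$ such that the following holds with $B=\pi_{\min}^{-C}$. Suppose that $\eta\ge C_0\sqrt{\log(1/\pi_{\min})}$, $\delta\in(0,1/2)$ and $\zeta:=\sqrt{d\log(n/\delta)/n}\le1/B$. There is a function $\varphi$ with $\mathbb E\varphi=0$ and $\mathbb E\|\varphi\|^2=\mathcal V$ such that, with probability at least $1-\delta$,*
$$\Big\|\hat m^{(t)}-m-\frac1n\sum_{i=1}^n\varphi(x_i,y_i)\Big\|\le B(1+S)\,\zeta^{3/2}$$
*for every $T\ge1$, every $t\ge B\log n$, and every initial value $\theta\oplus u$ with $\|u\|\le1/B$.*

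The leading term has mean square exactly $\mathcal V/n\ge d/n$. The remainder is negligible once $n\gg dB^4(1+S)^4\log^3(n/\delta)$. For regular mixtures in the middle row of the table, the optimal risk is thus attained, outside an event of probability $\delta$, on prompts of length $dK^{O(1)}$ times logarithms. That row lies below the SNR range of Kwon and Caramanis (2020), although they allow a larger initial error. Our initial value may depend on the prompt. The proofs for this section are in Appendix B.

## 5 Conclusions

For regular mixtures in high dimension, learning the components improves prediction once the SNR exceeds about $K^{1/3}$. This is also the point at which linear attention stops being optimal.

Three questions remain open. The two sides of Theorem 3.1 need not match when $d\ll\eta^2$. We do not know whether the $K^{2/3}$ bound on the cost of hidden labels extends to separated mixtures with distances on many scales. Finally, Theorem 4.2 needs a warm start and a prompt polynomial in $K$, and we have not determined the shortest prompt on which unmixing helps.

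## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*.
- S. Balakrishnan, M. Wainwright, B. Yu (2017). Statistical guarantees for the EM algorithm. *Ann. Statist.*
- V. Bally, L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*.
- P. Bickel (1982). On adaptive estimation. *Ann. Statist.*
- S. Chen, J. Li, Z. Song (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*.
- A. Dempster, N. Laird, D. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*.
- P. Diaconis, D. Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- I. Diakonikolas, D. Kane (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
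- O. Duranthon et al. (2025). Statistical advantage of softmax attention: insights from single-location regression. arXiv:2509.21936.
- S. Gabet, E. Boursier, C. Boyer (2026). Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798.
- R. Gill, B. Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- A. Ingham (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.*
- Y. Jin, K. Balasubramanian, L. Lai (2024). In-context learning for mixture of linear regressions: existence, generalization and training dynamics. arXiv:2410.14183.
- R. Kaufman (1968). On Hausdorff dimension of projections. *Mathematika*.
- J. Kwon, C. Caramanis (2020). EM converges for a mixture of many linear regressions. *AISTATS*.
- J. Kwon, N. Ho, C. Caramanis (2021). On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. *AISTATS*.
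- *Learning mixtures of linear regressions in polynomial time.* Preprint, arXiv:2612.50967.
- A. Mahankali, T. Hashimoto, T. Ma (2023). One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. arXiv:2307.03576.
- R. Pathak, R. Sen, W. Kong, A. Das (2023). Transformers can optimally learn regression mixture models. arXiv:2311.08362.
- C. Stone (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*
- A. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- M. Vladymyrov, J. von Oswald, M. Sandler, R. Ge (2024). Linear transformers are versatile in-context learners. *NeurIPS*.
- R. Zhang, S. Frei, P. Bartlett (2024). Trained transformers learn linear models in-context. *JMLR*.

## A Proofs of the results in Sections 2 and 3

Throughout, $I=\mathbb E\psi^2$. By Jensen's inequality, $\mathbb E[\psi^2\mid x]\le1$, $\mathbb E\psi^4\le3$ and $\mathbb P(|\psi|>t)\le2e^{-t^2/2}$. Let $\Pi h=(0,h)_{k\le K}\in\mathcal U$ be the direction of a common translation. Then
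$$s_{\Pi h}=\psi\,x^\top h,\qquad J\Pi=\mathrm{Id},\qquad \|\mathcal F^{1/2}\Pi\|_{\rm HS}^2=\mathbb E[\|x\|^2\psi^2].$$

### A.1 Proof of Proposition 2.1

(a) By (1), $\lambda\,\mathrm{Id}\preceq\mathcal F\preceq\mathrm{Id}$. Also $J^*e=(e^\top(\beta_k-m),e)_k$, so $\operatorname{tr}JJ^*=d+S^2$. Hence $d+S^2\le\mathcal V\le(d+S^2)/\lambda$.

Next, $d=\operatorname{tr}(J\Pi)\le\|J\mathcal F^{-1/2}\|_{\rm HS}\|\mathcal F^{1/2}\Pi\|_{\rm HS}$, which gives $\mathcal V_0\le\mathcal V$.

Finally, $g=x(y-x^\top m)$ satisfies $\mathbb E[gs_u]=Ju$ by (1). Taking $u=\mathcal F^{-1}J^*e$ and applying Cauchy–Schwarz gives $e^\top J\mathcal F^{-1}J^*e\le\mathbb E(e^\top g)^2$. Summing over a basis yields $\mathcal V\le\mathbb E\|g\|^2=\mathcal V_{\rm LS}$.

(b) Let $\hat m=\mathbb E[x_{n+1}f\mid(x_i,y_i)_{i\le n}]$. Bessel's inequality in $x_{n+1}$ gives
$$\mathcal R_n(f,\theta+h)\ge\mathbb E\|\hat m-m-h\|^2.\tag{2}$$
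The Fisher matrix for $h$ is $\mathbb E[\psi^2xx^\top]$ at every $h$. Apply Proposition C.1 with the product of squared-cosine priors on $[-\varrho/\sqrt d,\varrho/\sqrt d]$. The total Fisher information of this prior is $\pi^2d^2/\varrho^2\le10d^2/\varrho^2$. ∎

### A.2 A lower bound on the information in every direction

**Lemma A.1.** *We always have $\lambda>0$. If $\eta\ge C_0\sqrt{\log(1/\pi_{\min})}$, then $\lambda\ge c\min\{1,\pi_{\min}\eta\}$.*

*Proof.* For complex scalars $\alpha,\alpha'$, complex vectors $\gamma,\gamma'$ and real $\xi$,
$$\mathbb E\big[(\alpha+x^\top\gamma)(\alpha'+x^\top\gamma')e^{ix^\top\xi}\big]=\big[(\alpha+i\xi^\top\gamma)(\alpha'+i\xi^\top\gamma')+\gamma^\top\gamma'\big]e^{-\|\xi\|^2/2}.\tag{3}$$
The modulus of (3) is at most $3\|(\alpha,\gamma)\|\,\|(\alpha',\gamma')\|e^{-\|\xi\|^2/4}$.

Fix a unit vector $u$ and put $q_k^2=a_k^2+\|b_k\|^2$. For $t\ge1$ define the test function
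$$f_t=\sum_k(a_k-it\,x^\top b_k)e^{itr_k}.$$
Given $Z=j$ we have $r_k=v+x^\top(\beta_j-\beta_k)$. By (1),
$$e^{t^2/2}\,\mathbb E[s_uf_t]=\sum_{j,k}\pi_j\,\mathbb E\big[(a_j+itx^\top b_j)(a_k-itx^\top b_k)e^{itx^\top(\beta_j-\beta_k)}\big].$$
The diagonal terms sum to at least $1$. Since $\sum_j\pi_jq_j\le1$ and $\sum_kq_k\le1/\pi_{\min}$, the other terms total at most $3t^2e^{-t^2\eta^2/4}/\pi_{\min}$ in modulus. Taking $t$ large shows that $s_u\ne0$, so $\lambda>0$. Under the hypothesis on $\eta$, the function $f=\int_1^2f_t\,dt$ satisfies $\operatorname{Re}\mathbb E[s_uf]\ge e^{-2}/2$.

It remains to bound $\mathbb E|f|^2$. Fix $j$ and put $\Delta_k=\beta_j-\beta_k$. Separating the term $k=j$ and using (3),
$$\mathbb E_j|f|^2\le Cq_j^2+C\sum_{k,l\ne j}q_kq_lG_{kl},\qquad G_{kl}=\int_1^2\!\!\int_1^2e^{-\|s\Delta_k-t\Delta_l\|^2/4}\,dt\,ds .$$

We claim that every row of $G$ sums to at most $C/\eta$. Fix $\xi=s\Delta_k$. Call $l$ *near* if $\|\xi-t_l\Delta_l\|<\eta/4$ for some $t_l\in[1,2]$. The other indices contribute at most $Ke^{-\eta^2/64}\le C/\eta$.

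For near $l$, the point $\xi/t_l$ is within $\eta/4$ of $\Delta_l$. These points are therefore $\eta/2$-separated on a segment of length $\|\xi\|/2$, so there are at most $1+\|\xi\|/\eta$ of them. Each has inner integral at most $2\sqrt\pi/\|\Delta_l\|$, and $\|\Delta_l\|\ge\max\{\eta,\|\xi\|/3\}$. This proves the claim.

As $G$ is symmetric and nonnegative, $\sum_{k,l} q_kq_lG_{kl}\le(C/\eta)\sum_kq_k^2\le C/(\eta\pi_{\min})$. Hence $\mathbb E|f|^2\le C(1+1/(\eta\pi_{\min}))$. The lemma follows from $\mathbb Es_u^2\ge|\mathbb E[s_uf]|^2/\mathbb E|f|^2$. ∎

### A.3 An upper bound on the information about location

**Lemma A.2.** *Fix $A$ and $\varepsilon\in(0,1/2]$. For $K$ large, every $A$-regular mixture with $1\le\eta\le K$ satisfies $I\le K^\varepsilon(\eta^{-2}+\eta/K)$.*

The difficulty is the denominator in $I=\mathbb E\int p'^2/p\,dy$, where primes denote derivatives in $y$. We localize to one level of $p$. We then show that steepness at this level forces high-frequency energy, and we bound that energy by resampling a small part of $x$.

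*Proof.* Translate so that $\beta_1=0$, which gives $\|\beta_k\|\le A\eta$. We may assume $I\ge1/K$. Put $\gamma=\varepsilon/10$ and $\Lambda=\log K$. Let $\nu$ be the product of the law of $x$ and Lebesgue measure in $y$. Constants may depend on $A$ and $\varepsilon$.

*Step 1: choosing a level and a slope.* The event
$$\{|y|>\eta\Lambda\}\cup\{p<2K^{-6}\}\cup\{|\psi|>\Lambda\}$$
has probability at most $K^{-4}$. Since $\mathbb E\psi^4\le3$, this event and $\{|\psi|<1/K\}$ together contribute at most $3K^{-2}$ to $I$.

For dyadic $\tau$, let $I_\tau=\int_{\{\tau\le p<2\tau\}}p'^2/p\,d\nu$. Choose the dyadic $\tau\in[K^{-6},1]$ that maximizes $\tau^\gamma I_\tau$. There are $O(\Lambda)$ such levels, and $p\le1$. Hence
$$I\le K^{7\gamma}I_\tau,\qquad I_{M\tau}\le M^{-\gamma}I_\tau\quad\text{for all dyadic }M\ge1.\tag{4}$$
In particular $I_\tau\ge6K^{-2}$. By pigeonhole, there is a dyadic $\kappa\in[1/(2K),\Lambda]$ for which the set
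$$\Omega=\{|y|\le\eta\Lambda,\ \ \tau\le p<2\tau,\ \ \kappa\le|\psi|<2\kappa\}$$
satisfies
$$I_\tau\le C\Lambda\kappa^2\tau\,\nu(\Omega),\qquad\tau\,\nu(\Omega)\le1.\tag{5}$$

Take a dyadic $M\in[K^\gamma,2K^\gamma)$ and a large constant $C_1$, and set
$$L=K^{\gamma^2/3},\qquad s=C_1\sqrt M/\kappa,\qquad W=Ls .$$
For large $K$ we have $s\ge1$ and $10\le\kappa W\le K^\gamma$. If $W>\eta$, then (5) gives $I_\tau\le C\Lambda K^{2\gamma}\eta^{-2}$, and (4) finishes the proof. So assume $W\le\eta$.

Cover $[-\eta\Lambda,\eta\Lambda]$ by $O(\eta\Lambda/W)$ disjoint windows $Q$ of length $W$. Write $aQ$ for the concentric dilate of $Q$, and $\Omega_x$ for the section of $\Omega$ at $x$. Given $x$, call $Q$ *light* if $p\le2M\tau$ on $11Q$, and *heavy* otherwise.

*Step 2: heavy windows contain at most half of $\Omega$.* If a heavy window meets $\Omega_x$, then $p$ crosses from $M\tau$ to $2M\tau$ inside $11Q$. By Cauchy–Schwarz, the integral of $p'^2/p$ over this crossing is at least $M\tau/(22W)$. The sets $11Q$ have bounded overlap, so the expected number of such windows is at most $CWI_{M\tau}/(M\tau)$. By (4), (5) and $M^\gamma\ge L^3$, the part of $\Omega$ in heavy windows has measure at most
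$$\frac{CW^2M^{-\gamma}I_\tau}{M\tau}\le CC_1^2\Lambda L^2M^{-\gamma}\nu(\Omega)\le\frac{\nu(\Omega)}2 .$$

*Step 3: light windows contain high-frequency energy.* Fix a real Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$, and let $\chi_s=\chi(\cdot/s)/s$. Write $p_{\rm lo}=p*\chi_s$ and $p_{\rm hi}=p-p_{\rm lo}$. Since $W/s=L$ is a positive power of $K$, the tails of $\chi_s$ and its derivatives beyond $W/2$ are smaller than any power of $1/K$.

Let $Q$ be light. On $3Q$, for $C_1$ large,
$$|p_{\rm lo}''|\le2M\tau\|\chi''\|_1/s^2+O(K^{-100})\le\kappa^2\tau/100 .$$
We claim that
$$\int_{3Q}(p_{\rm hi}')^2\,dy\ge c\kappa\tau^2\,|\Omega_x\cap Q|/W.\tag{6}$$
On $\Omega_x$ we have $|p'|\ge\kappa\tau$. If $|p'_{\rm hi}|\ge\kappa\tau/2$ throughout $\Omega_x\cap Q$, then (6) follows from $\kappa\ge1/W$.

Otherwise $|p_{\rm lo}'|\ge\kappa\tau/2$ at some point of $\Omega_x\cap Q$. Move from this point a distance $10/\kappa\le W$ in the direction in which $p_{\rm lo}$ decreases. By Taylor's theorem $p_{\rm lo}$ drops by at least $4\tau$, while the nonnegative function $p$ drops by at most $2\tau$. So $p_{\rm hi}$ rises by at least $2\tau$. By Cauchy–Schwarz the integral in (6) is at least $0.4\kappa\tau^2$, and (6) holds again.

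Summing (6) and using Step 2,
$$\mathcal H:=\sum_Q\mathbb E\Big[\mathbf 1\{Q\text{ light}\}\int_{3Q}(p_{\rm hi}')^2\,dy\Big]\ge c\kappa\tau^2\nu(\Omega)/W.\tag{7}$$

*Step 4: the energy is small.* Write $x=\sqrt{1-\delta^2}\,x_0+\delta g$, where $x_0,g$ are independent standard Gaussian vectors and $\delta=W/(A\eta\Lambda)$. Outside an event of probability $2Ke^{-\Lambda^2/2}$, we have $|\delta g^\top\beta_k|\le W$ for all $k$. The exceptional event is negligible because $|p'_{\rm hi}|\le C$.

Fix $Q$. Let $N=\{k:\sqrt{1-\delta^2}\,x_0^\top\beta_k\in7Q\}$ and $\pi(N)=\sum_{k\in N}\pi_k$. Both depend only on $x_0$. Outside the exceptional event, two facts hold.

- For $k\notin N$, the mean $x^\top\beta_k$ is at distance at least $W$ from $3Q$. These components contribute $O(K^{-100})$ to $p_{\rm hi}'$ on $3Q$.
- For $k\in N$, the mean lies in $9Q$. If $Q$ is light, then $\pi(N)\le2\int_{11Q}p\le44M\tau W$.

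By Plancherel's identity, the term of $Q$ in $\mathcal H$ is therefore at most
$$C\,\mathbb E\Big[\mathbf 1\{\pi(N)\le44M\tau W\}\int_{|t|\ge1/s}t^2e^{-t^2}\Big|\sum_{k\in N}\pi_ke^{itx^\top\beta_k}\Big|^2dt\Big]+O(K^{-50}).$$
Expand the square and average over $g$. Each term with $k\ne l$ acquires a factor at most
$$e^{-\delta^2\eta^2/(2s^2)}=e^{-L^2/(2A^2\Lambda^2)}\le K^{-100}.$$
The diagonal terms sum to at most $A\pi(N)/K$. So each window contributes at most $CM\tau W/K$, and $\mathcal H\le CM\tau\Lambda\eta/K$.

Combining this with (5) and (7) gives
$$I_\tau\le C\Lambda^2(\kappa W)M\eta/K\le C\Lambda^2K^{2\gamma}\eta/K .$$
Now (4) completes the proof. ∎

### A.4 Proof of Theorem 3.1

Let $\Phi=\min\{1+\eta^2,1+K/\eta\}$, and note that $\Phi\le1+K^{2/3}$. Lemma A.2 gives $I\le4K^\varepsilon/\Phi$ for $1\le\eta\le K$. For other $\eta$ the same bound follows from $I\le1$ and $\Phi\le2$. Since $\mathbb E[\psi^2\mid x]\le1$,
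$$\mathbb E[\|x\|^2\psi^2]\le dI\log^2K+\mathbb E\big[\|x\|^2\mathbf 1\{\|x\|^2>d\log^2K\}\big]\le dI\log^2K+dK^{-2}.$$
This proves the lower bound after adjusting $\varepsilon$.

For the upper bound, $\mathcal V\le\mathcal V_{\rm LS}\le C_Ad(1+\eta^2)$, and this entry of the minimum is the smaller one when $\eta\le K^{1/4}$. When $\eta>K^{1/4}$, Lemma A.1 applies and gives $\mathcal V\le(d+S^2)/\lambda\le C_A(d+\eta^2)(1+K/\eta)$. ∎

### A.5 Proof of Theorem 3.2

**Lemma A.3.** *For the orthogonal mixture, $I\ge1/(1+\sigma^2)$. As $K\to\infty$, uniformly for $0<\sigma\le K^{2/5}$,*
$$(1+\sigma^2)I\sim1+z,\qquad z=\frac{\sigma^3\sqrt{\log(K/\sigma)}}{\sqrt{2\pi}\,K}.$$

*Proof.* Let $\bar p$ be the $\mathcal N(0,1+\sigma^2)$ density, which is the marginal density of $y$. Given $y$, the noise $v$ has law $\mathcal N(\bar\psi,\omega)$, where $\bar\psi=y/(1+\sigma^2)$ and $\omega=\sigma^2/(1+\sigma^2)$.

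Fix $y$. Using the independent coordinates $x_1,\dots,x_K$ of $x$, put
$$U_k=\phi(y-\sigma x_k),\qquad X_k=U_k\,(y-\sigma x_k-\bar\psi),\qquad \Sigma=\sum_kU_k,\qquad \mu=\mathbb E\Sigma=K\bar p(y).$$
Weighting by $U_k/\bar p$ gives $y-\sigma x_k$ the law $\mathcal N(\bar\psi,\omega)$. Thus $\mathbb EX_k=0$ and $\mathbb E[X_k^2/U_k]=\omega\bar p$. Also
$$q(y):=\mathbb EX_k^2/\bar p=\mathbb E[\phi(v)(v-\bar\psi)^2\mid y]\le1 .$$
As $\bar\psi\to0$ and $\omega\to1$, $q$ tends to $\int v^2\phi(v)^2dv=1/(4\sqrt\pi)$.

We have $\mathbb E[\psi\mid y]=\bar\psi$ and $\psi-\bar\psi=\sum_kX_k/\Sigma$. Therefore
$$I=\frac1{1+\sigma^2}+\frac1K\int\Gamma(y)\,dy,\qquad\Gamma(y)=\mathbb E\Big[\frac{(\sum_kX_k)^2}{\Sigma}\Big].$$

For $\delta\in(0,1/2]$ and $K\ge2/\delta$, we claim that
$$\frac{\mu q}{1+\mu}\le\Gamma\le\min\Big\{\mu,\ \frac q{1-\delta}+\mu e^{-\delta^2\mu/16}\Big\}.\tag{8}$$
For the left side, $\mathbb E(\sum X_k)^2=\mu q$. Independence and $U_k\le1$ give $\mathbb E[\Sigma(\sum X_k)^2]\le\mu q(1+\mu)$. Now apply Cauchy–Schwarz.

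For the right side, $(\sum X_k)^2/\Sigma\le\sum X_k^2/U_k$, which gives $\Gamma\le\mu$. The event $\{\Sigma>(1-\delta)\mu\}$ contributes at most $q/(1-\delta)$. On its complement, $\Sigma-U_k\le(1-\delta)\mu$ for every $k$. This last event is independent of $x_k$ and has probability at most $e^{-\delta^2\mu/16}$ by Chernoff's bound. This proves (8).

Taking $\delta=1/2$ gives $\Gamma\le C\min\{1,\mu\}$, so $\int\Gamma\le C\sqrt{(1+\sigma^2)\log K}$. This proves the lemma for $\sigma\le K^{1/4}$, where both sides tend to $1$.

For $K^{1/4}\le\sigma\le K^{2/5}$, put $y_*=\sigma\sqrt{2\log(K/\sigma)}$ and fix a small $\delta$.

- On $|y|\le(1-\delta)y_*$ we have $\mu\to\infty$ and $\bar\psi\to0$ uniformly. By (8), $\Gamma=1/(4\sqrt\pi)+O(\delta)+o(1)$ there.
- The range $(1-\delta)y_*\le|y|\le(1+\delta)y_*$ contributes $O(\delta y_*)$.
- The remaining range contributes at most $2K(\sigma/K)^{(1+\delta)^2\omega}=o(y_*)$.

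Hence $\int\Gamma\sim y_*/(2\sqrt\pi)$, which is the claim. ∎

*Proof of Theorem 3.2.* Since $d\ge K$, we have $\mathcal V_{\rm LS}\sim d(1+\sigma^2)$. If $\sigma>K^{2/5}$, Theorem 3.1 gives
$$\mathcal V/\mathcal V_{\rm LS}\le C(\eta^{-2}+d^{-1})(1+K/\eta)\to0,$$
as required. For $\sigma\le K^{2/5}$ we show that
$$\mathcal V_0\sim\mathcal V\sim d/I.\tag{9}$$

Because $\psi=\mathbb E[v\mid x,y]$,
$$\big|\mathbb E[\|x\|^2\psi^2]-dI\big|=\big|\mathbb E[(\|x\|^2-d)v\psi]\big|\le\sqrt{2dI}.$$
Also $dI\ge K/(1+\sigma^2)\to\infty$. So $\mathcal V_0\sim d/I$. If $\sigma\le K^{1/4}$, then $\mathcal V_{\rm LS}\sim d/I$ too, and (9) follows from $\mathcal V_0\le\mathcal V\le\mathcal V_{\rm LS}$.

Now let $K^{1/4}\le\sigma\le K^{2/5}$, and write $J^*=\mathcal F\Pi/I+E$. By (1),
$$\mathcal F\Pi h=\big(\mathbb E_k[\psi x^\top h],\ \mathbb E_k[v\psi xx^\top]h\big)_k .$$
Symmetry among the components gives $\mathbb E_k\psi^2=\mathbb E_k[v\psi]=I$. Therefore
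$$Eh=\Big(h^\top(\beta_k-m)-\frac{\mathbb E_k[\psi x^\top h]}I,\ \ -\frac{\mathbb E_k[v\psi(xx^\top-\mathrm{Id})]\,h}I\Big)_k .$$
The functions $x_j$, $vx_jx_l$ for $j<l$, and $v(x_j^2-1)/\sqrt2$ are orthonormal. Bessel's inequality gives
$$\|\mathbb E_k[\psi x]\|^2\le I,\qquad\|\mathbb E_k[v\psi(xx^\top-\mathrm{Id})]\|_{\rm HS}^2\le2I .$$
Hence $\|E\|_{\rm HS}^2\le2S^2+4/I\le6(1+\sigma^2)$. By Lemma A.1,
$$\sqrt{\mathcal V}=\|\mathcal F^{-1/2}J^*\|_{\rm HS}\le\frac{\|\mathcal F^{1/2}\Pi\|_{\rm HS}}I+\frac{\|E\|_{\rm HS}}{\sqrt\lambda}\le(1+o(1))\sqrt{d/I}+C\sqrt{K\sigma}.$$
By Lemma A.3, $K\sigma I/d\le C(1/\sigma+\sigma^2\sqrt{\log K}/K)\to0$. This proves (9).

It follows that $\mathcal V/\mathcal V_{\rm LS}\sim1/(1+z)$ for $\sigma\le K^{2/5}$. By the definition of $\eta_c$,
$$z=(\eta/\eta_c)^3\sqrt{\frac{\log(K/\sigma)}{\frac23\log K}} .$$
For $\sigma\le K^{1/4}$, both $z$ and $\eta/\eta_c$ tend to $0$. For $K^{1/4}\le\sigma\le K^{2/5}$, the square root is bounded above and below, and it tends to $1$ when $\eta\asymp\eta_c$. This gives the first formula.

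For the supremum, the range $\sigma>K^{2/5}$, $\eta^2\le d$ has $\mathcal V=O(dK^{3/5})$ by Theorem 3.1. In the remaining range, $\mathcal V\sim d(1+\sigma^2)/(1+z)$ is largest when $\eta\asymp\eta_c$. With $t=\eta/\eta_c$, it is then asymptotic to $\frac12d\eta_c^2\,t^2/(1+t^3)$. The maximum is at $t^3=2$ and equals $d\eta_c^2/54^{1/3}$. ∎

## B Proofs of the theorems in Section 4

### B.1 Proof of Theorem 4.1

(a) Let $V$ be the projection on the response coordinate and $W$ the projection on the covariate coordinates. The layer then outputs $f_1$, and
$$n\mathcal R_n(f_1,\theta)=\mathbb E[\|x\|^2y^2]-\|m\|^2=d+(d+2)(S^2+\|m\|^2)-\|m\|^2 .$$
On the stated set $\|m+h\|^2=o(1+\sigma^2)$, so the risk is $(1+o(1))\mathcal V_{\rm LS}/n$. By Theorem 3.2, $\mathcal V_0\sim\mathcal V_{\rm LS}$. With $\varrho^2=(1+\eta^2)\sqrt{d/n}$ we have $\varrho^{-2}=o(n/\mathcal V_0)$, so Proposition 2.1(b) gives the matching lower bound.

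(b) By induction, the output of each layer is $\mathsf AH$, where the matrix $\mathsf A$ is a function of $HH^\top$. The prediction thus depends on the examples only through their first and second empirical moments. The same holds for $\hat m$ in (2).

Put $\xi=y-x^\top m$, with $m$ taken at the base point $\theta$. Let $\Xi_n$ collect the sums over the prompt of all monomials of degree one and two in $(x,\xi)$, centered at their means under $\theta$ and divided by $\sqrt n$. It carries the same information as the empirical moments.

Since $(x,\xi)$ has a density, $\Xi_n$ has a density for $n\ge d+2$, as in the Gaussian case. By Proposition C.2, under $\theta$ it converges in total variation to a nondegenerate centered Gaussian law.

Passing to $\theta+h/\sqrt n$ replaces $\xi_i$ by $\xi_i+x_i^\top h/\sqrt n$. This acts on $\Xi_n$ by an affine map. Because $\mathbb E[x\xi]=0$ and $\mathbb Ex=0$, the map converges to the translation of the block $x\xi$ by $h$, with all other coordinates fixed. So, for each $h$, the law of $\Xi_n$ converges in total variation to the correspondingly shifted Gaussian law.

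Bayes risks for compactly supported priors and truncated losses pass to this limit. Letting the prior spread and removing the truncation, the left side of (b) is at least the minimax risk of the Gaussian shift model. That risk is the trace of the conditional covariance of the block $x\xi$ given the other coordinates.

The unconditional covariance of this block is
$$(1+S^2)\mathrm{Id}+2\sum_k\pi_k(\beta_k-m)(\beta_k-m)^\top .$$
It has trace $\mathcal V_{\rm LS}$ and norm at most $1+3S^2$. The block is uncorrelated with the monomials in $x$, since $\mathbb E[\xi\mid x]=0$. It is uncorrelated with $\xi$ by the symmetry $(x,\xi)\mapsto-(x,\xi)$. Only $\xi^2$ remains, so conditioning subtracts a matrix of rank at most one that is dominated by the covariance. The remaining trace is at least $\mathcal V_{\rm LS}-(1+3S^2)=(d-1)(1+S^2)$. ∎

### B.2 Proof of Theorem 4.2

In this proof, $\lesssim$ and $O(\cdot)$ hide fixed absolute powers of $1/\pi_{\min}$. The exponent in $B$ is chosen last. By Lemma A.1, $1/\lambda\lesssim1$. We work on the ball $\|u\|\le\pi_{\min}/2$, where $|a_k|,\|b_k\|\le1/2$.

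*Step 1: the update.* With $w_k$ and $r_k$ evaluated at $\theta\oplus u$, define
$$g(u)=\Big(\frac{w_k}{\pi_k}-1-a_k,\ \frac{w_kr_kx}{\pi_k}\Big)_k\in\mathcal U,\qquad\hat\Sigma_k(u)=\frac1n\sum_iw_{ik}x_ix_i^\top .$$
Let $\hat g(u)$ be the average of $g(u)$ over the prompt. One round of the algorithm is
$$u^+=u+\hat P(u)\hat g(u).$$
Here $\hat P(u)$ is the identity on the coordinates $a_k$, and it acts on $b_k$ as $\frac{\pi_k}2\sum_{j<T}(\mathrm{Id}-\hat\Sigma_k(u)/2)^j$.

We have $\langle g(0),u'\rangle=s_{u'}$, so $g(0)$ has mean zero and covariance $\mathcal F$. Differentiating the identity $\mathbb E_{\theta\oplus u}\,g(u)=0$ shows that $u\mapsto\mathbb E_\theta\, g(u)$ has derivative $-\mathcal F$ at $0$.

*Step 2: moment bounds.* Let $\bar r=|v-x^\top b_Z|$ be the absolute residual of the true component. For each $k$, either $|r_k|\le2\bar r$ or $w_k\lesssim e^{-3r_k^2/8}$. Hence $w_k|r_k|^j\lesssim1+\bar r^j$ for $j\le3$.

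In a direction $u'$, the derivative of $w_k$ is $w_k(\ell_k-\sum_lw_l\ell_l)$, where $\ell_k=a_k'/(1+a_k)+r_kx^\top b_k'$. It follows that, for unit $u'$ and $j\le2$, the $j$-th derivatives of $w_k$ and $w_kr_k$ are
$$O\Big((1+\bar r)^{j+1}\big(1+\textstyle\sum_l|x^\top b'_l|\big)^j\Big).$$
For fixed $u$, the variable $\bar r$ is sub-Gaussian with an absolute constant. Taylor's theorem gives
$$\mathbb Eg(u)=-\mathcal Fu+O(\|u\|^2),\qquad\mathbb E\hat\Sigma_k(u)=\pi_k\mathrm{Id}+O(\|u\|).$$

For unit $u'$ and $e$, the variables $\langle g(u),u'\rangle$ and $w_k(x^\top e)^2$ have sub-exponential norm $O(1)$. The increment $X=\langle g(u)-g(0),u'\rangle$ also satisfies $\|X\|_{L^2}\lesssim\|u\|$. Thus, for $j\ge2$,
$$\mathbb E|X|^j\le\|X\|_{L^2}\|X\|_{L^{2j-2}}^{j-1}\le\|u\|\,j!\,O(1)^j .$$

*Step 3: uniform concentration.* With probability at least $1-\delta/4$, we have $\max_i(\|x_i\|^2+v_i^2)\le8n^2/\delta$. On this event, Step 2 shows that $\hat g$ and $\hat\Sigma_k$ are Lipschitz in $u$, with a constant polynomial in $n/\delta$ and $1/\pi_{\min}$.

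Take a net for $u$ whose mesh is a sufficiently high power of $\delta/n$, and nets of mesh $1/4$ for $u'$ and $e$. Their total log-cardinality is $O(d\log(n/\delta))$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, for all $u$ in the ball,
$$\hat g(u)=\hat g(0)-\mathcal Fu+O\big(\|u\|^2+\zeta\|u\|^{1/2}+\zeta^2\big),$$
$$\|\hat g(0)\|\lesssim\zeta,\qquad\hat\Sigma_k(u)=\pi_k\mathrm{Id}+O(\|u\|+\zeta).$$

*Step 4: contraction.* When $\|u\|+\zeta$ is below a suitable fixed power of $\pi_{\min}$, the spectrum of $\hat\Sigma_k(u)$ lies in $[\pi_{\min}/2,2]$. On such matrices, the series defining $\hat P$ is $O(1)$-Lipschitz, uniformly in $T$. Hence $\hat P(u)=D+O(\|u\|+\zeta)$, where $D$ fixes $a_k$ and multiplies $b_k$ by $1-(1-\pi_k/2)^T\in[\pi_{\min}/2,1]$.

Put $\hat u=\mathcal F^{-1}\hat g(0)$, so that $\|\hat u\|\lesssim\zeta$. Then
$$u^+-\hat u=(\mathrm{Id}-D\mathcal F)(u-\hat u)+O\big((\|u-\hat u\|+\zeta)^{3/2}\big).$$
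In the norm $\|D^{-1/2}\cdot\|$, the operator $\mathrm{Id}-D\mathcal F$ has norm at most $1-\kappa$, where $\kappa=\lambda\pi_{\min}/2$ and $1/\kappa\lesssim1$. So $e_t=\|D^{-1/2}(u^{(t)}-\hat u)\|$ satisfies
$$e_{t+1}\le(1-\kappa)e_t+O(e_t^{3/2}+\zeta^{3/2}).$$
If the exponent in $B$ is large enough, induction keeps the iterates in the region where these estimates hold, and gives $e_{t+1}\le(1-\kappa/2)e_t+O(\zeta^{3/2})$. Therefore $\|u^{(t)}-\hat u\|\lesssim\zeta^{3/2}$ for $t\ge B\log n$.

Finally, the mean vector of $\theta\oplus u$ is $m+Ju+\sum_k\pi_ka_kb_k$. The last sum has norm at most $\|u\|^2$, and $\|J\|\le1+S$. The theorem follows with $\varphi=J\mathcal F^{-1}g(0)$, whose covariance is $J\mathcal F^{-1}J^*$. ∎

## C Auxiliary results

**Proposition C.1** (van Trees inequality; Gill and Levit, 1995). *Let $(p_h)_{h\in\mathbb R^d}$ be a smooth family of positive densities with continuous Fisher matrix $M(h)$. Let $q$ be a continuously differentiable prior density with compact support. Every estimator $\hat h$ based on $n$ independent observations satisfies*
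$$\int\mathbb E_h\|\hat h-h\|^2q(h)\,dh\ge\frac{d^2}{n\int\operatorname{tr}M(h)\,q(h)\,dh+\int\|\nabla q\|^2/q}.$$

**Proposition C.2** (Prokhorov's theorem; for the multivariate form see Bally and Caramellino, 2016). *Let $Y_1,Y_2,\dots$ be i.i.d. centered random vectors with finite, nonsingular covariance matrix. If $Y_1+\dots+Y_{n_0}$ has a density for some $n_0$, then $n^{-1/2}\sum_{i\le n}Y_i$ converges in total variation to the centered Gaussian law with that covariance.*
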